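# Function Values Are Nearly as Good as Arbitrary Linear Measurements for Approximating the Maximum of a Submodular Set Function

Claude

*Autonomous unpublished manuscript*

A *linear measurement* of a set function $z$ on $N=\{1,\dots,n\}$ is an exact real number $\sum_S a_S z(S)$, with arbitrary real weights $a_S$. We consider the maximization of a nondecreasing submodular $z$, $z(\emptyset)=0$, over any known family of sets that have at most $K$ elements each and together cover $N$. Only requests for information about $z$ are counted, not running time.

Our main result is that if an adaptive, randomized algorithm guarantees a fraction $\alpha$ of the optimum with $Q$ linear measurements, then a randomized algorithm guarantees $\alpha-\varepsilon$ with

$$n+O(Q\,K^{13}\varepsilon^{-7}\log^2 n)$$

function values. Both guarantees are in expectation. With a factor polynomial in $n/\varepsilon$, the same holds for nonnegative submodular and subadditive functions that vanish at $\emptyset$, when all singletons are feasible.

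Nemhauser and Wolsey guessed that their results on function values would have counterparts for the coefficients of boolean polynomials. For fixed $K$ we confirm this, and show that their bounds hold for all linear measurements. When $K$ is unrestricted, polynomially many coefficients can guarantee only a fraction $O(\log n/\sqrt n)$ of the optimum.

## 1. Introduction

Let $N=\{1,\dots,n\}$, $n\ge2$. Write $\mathcal Z$ for the cone of functions $z$ on the subsets of $N$ that are nondecreasing, vanish at $\emptyset$, and are *submodular*:

$$z(S)+z(T)\ge z(S\cup T)+z(S\cap T).$$

Call a convex cone $\mathcal C\supseteq\mathcal Z$ *admissible* if its members are nonnegative, vanish at $\emptyset$, and satisfy $z(S\cup T)\le z(S)+z(T)$. Examples, always with $z(\emptyset)=0$, are $\mathcal Z$ itself, the nonnegative submodular functions, and the nonnegative subadditive functions.

Given an admissible $\mathcal C$ and a known family $\mathcal F$ of at least two *feasible* subsets of $N$, we study the problem

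$$Z(z)=\max\{z(S):S\in\mathcal F\},\qquad z\in\mathcal C. \tag{1.1}$$

The case $\mathcal C=\mathcal Z$, $\mathcal F=\{S:|S|\le K\}$ is denoted by $\mathcal P_K$.

An *algorithm* requests linear measurements $\sum_S a_Sz(S)$ one at a time and then outputs a feasible set. Its choices are measurable functions of the previous answers and of its own random numbers. We say that it *uses $Q$ measurements* if it never requests more than $Q$. We may assume that it respects this limit, and outputs a feasible set, even on inputs outside $\mathcal C$. It has *performance* $\alpha\in[0,1]$ if the expected value of its output is at least $\alpha Z(z)$ for every $z\in\mathcal C$.

A function value is a linear measurement. So are the Fourier coefficients of $z$, its Shapley values, and the exact values of its multilinear and Lovász extensions. So are the coefficients $c_T(z)$ of the boolean polynomial $\sum_T c_T(z)\prod_{j\in T}x_j$ that represents $z$, which are defined by

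$$z(S)=\sum_{T\subseteq S}c_T(z),\qquad c_T(z)=\sum_{S\subseteq T}(-1)^{|T-S|}z(S). \tag{1.2}$$

Nemhauser and Wolsey [13] determined what function values can achieve for $\mathcal P_K$. With $O(n^{q+1})$ of them, $0\le q<K$, the best performance is

$$\alpha_K^q=1-\frac{K-q}{K}\left(\frac{K-q-1}{K-q}\right)^{K-q}.$$

It is attained by the algorithm $G(q)$ of [14], which completes every set of size $q$ greedily. They pointed out that their bound depends on how $z$ is represented, and guessed that similar results hold for the coefficients of boolean polynomials.

Their argument does not extend to general linear measurements, and neither do its successors, such as [7], [8] and [16]. Each hides the input in a finite family of functions, and one generic linear measurement distinguishes all the members of a finite family.

Other kinds of access to $z$ have been studied one problem at a time. Feige [6] proved that the bound $1-1/e$ persists, unless P = NP, for polynomial-time algorithms on explicit covering problems. Jiang et al. [11] extend lower bounds to quantum requests for function values. Closest to our question, Dobzinski and Vondrák [5] show that a sum of submodular functions cannot be maximized under a cardinality constraint within $3/4+\varepsilon$ with subexponential communication among the holders of the summands. This bears on linear measurements of bounded precision.

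We prove a general comparison. For every problem (1.1), linear measurements can be replaced by function values, at the cost of a polynomial factor in their number and an arbitrarily small additive loss. The proof does not require the best performance to be known. In approximation theory, results of this type are available for recovering a function in the $L_2$ norm; see Krieg and Ullrich [12]. Here the function is not recovered, and §6 shows that the comparison fails exponentially for some tasks other than maximization.

In §2 we show that function values suffice unless a certain obstruction, a planted family of small variance, exists. §3 gives a way of adding noise to a function without leaving its class. In §4 we use this noise to show that the same obstruction defeats all linear measurements. This gives the main result, Theorem 4.1, and the optimality of $G(q)$ among algorithms that use linear measurements. §5 treats the coefficients (1.2), and §6 discusses the limits of the results.

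## 2. An algorithm that uses function values

In this section $\mathcal K$ is any convex set of set functions with values in $[0,1]$, and $\mathcal D$ is any nonempty family of subsets of $N$. The family $\mathcal F$ and the number $\alpha$ are fixed.

A *planted family* consists of a probability distribution $\nu$ on $\mathcal F$ and a function $z_O\in\mathcal K$ for each $O$ with $\nu_O>0$. Its mean is $\bar z=\sum_O\nu_Oz_O$. Its *variance* and *gap* are

$$v=\max_{S\in\mathcal D}\sum_O\nu_O\,[z_O(S)-\bar z(S)]^2,\qquad
g=\alpha\sum_O\nu_Oz_O(O)-\max_{S\in\mathcal F}\bar z(S).$$

A small variance means that no single function value says much about $O$. A positive gap means that performance $\alpha$ cannot be reached without learning something about $O$.

The next proof adapts an argument from the theory of bandit problems. The accounting of information is that of Russo and Van Roy [15]. Its combination with the minimax theorem and convexity is found in [4] and [9].

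**THEOREM 2.1.** *Suppose that every planted family satisfies $g\le a+b\sqrt v$, where $b\ge0$. Then for each integer $T\ge1$ there is a randomized algorithm that requests at most $T$ function values, all on sets of $\mathcal D$, and whose output $S$ satisfies*

$$\mathbb E\,z(S)\ge\alpha Z(z)-a-b\sqrt{\frac{\ln|\mathcal F|}{2T}}\qquad\text{for all }z\in\mathcal K .$$

PROOF. Put $c=a+b\sqrt{\ln|\mathcal F|/(2T)}$. To *test* a set $S$ is to request $z(S)$ and retain only a fresh random bit with mean $z(S)$. A *tree* is a deterministic rule that tests at most $T$ sets of $\mathcal D$, each chosen from the previous bits, and then outputs a feasible set. There are finitely many trees. The *regret* of a tree on $z$ is $\alpha Z(z)$ minus the expected value of its output.

We first show that, for any finitely supported distribution of $z$ in $\mathcal K$, some tree has average regret at most $c$. Fix an optimal set $O$ for each $z$, so that $O$ becomes a random variable. A history $h$ of tests and bits that has positive probability determines

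$$\nu_O=\Pr(O\mid h),\qquad z_O=\mathbb E[z\mid O,h].$$

Since $\mathcal K$ is convex, this is a planted family. Its mean is $\mathbb E[z\mid h]$. Denote its variance and gap by $v(h)$ and $g(h)$.

After history $h$, test a set $S$ that attains the maximum defining $v(h)$. Given $O$ and $h$, the new bit has mean $z_O(S)$. Let $d(p\|p')$ be the relative entropy between bits with means $p$ and $p'$, so that $d(p\|p')\ge2(p-p')^2$. The mutual information between $O$ and the new bit, given $h$, is

$$\sum_O\nu_O\,d\big(z_O(S)\,\|\,\bar z(S)\big)\ge2v(h).$$

Let $H_t$ be the history after $t$ tests. The entropy of $O$ is at most $\ln|\mathcal F|$, so the chain rule gives

$$\sum_{t=0}^{T-1}2\,\mathbb E\,v(H_t)\le\ln|\mathcal F|.$$

Hence $\mathbb E\,v(H_t)\le\ln|\mathcal F|/(2T)$ for some fixed $t$. Stop after $t$ tests and output a feasible set that maximizes $\mathbb E[z\mid H_t]$. Because $\mathbb E[Z(z)\mid h]=\sum_O\nu_Oz_O(O)$, the average regret of this tree is

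$$\mathbb E\,g(H_t)\le a+b\,\mathbb E\sqrt{v(H_t)}\le c.$$

Now associate with each $z\in\mathcal K$ the vector of the regrets of all trees on $z$. We have shown that the convex hull of these vectors misses the open orthant in which every coordinate exceeds $c$. A separating hyperplane has a nonnegative normal, which we scale to a probability distribution on the trees. A tree drawn from this distribution has expected regret at most $c$ on every $z\in\mathcal K$. ∎

## 3. A family of perturbed set functions

We need to add an arbitrary small function to $z$ and remain in $\mathcal C$. A concave function of the cardinality provides the room. For an integer $L\ge1$ let

$$w_L(S)=\sum_{j=0}^{|S|-1}\max(L-j,0),\qquad\text{so that}\quad 0\le w_L(S)\le L|S|.$$

**LEMMA 3.1.** *Let $y$ be a set function with $|y|\le1/4$ that vanishes at $\emptyset$ and on all sets of size at least $L$. Then $w_L+y\in\mathcal Z$.*

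PROOF. For a set function $f$ and $j\notin S$ write $\rho_jf(S)=f(S\cup\{j\})-f(S)$. It suffices to check, for $f=w_L+y$, that $\rho_jf(S)\ge0$, and that $\rho_jf(S)\ge\rho_jf(S\cup\{i\})$ for distinct $i,j\notin S$.

If $|S|\ge L$, these increments are zero. If $|S|<L$, then $\rho_jw_L(S)\ge1$ and $\rho_jw_L(S)-\rho_jw_L(S\cup\{i\})=1$. Adding $y$ changes the first quantity by at most $1/2$ and the second by at most $1$. ∎

Fix $0<\delta<1$. We treat two cases together.

*Case A.* Here $\mathcal C=\mathcal Z$ and every feasible set has at most $K$ elements. Put $L=\lceil K/\delta\rceil$ and $\varphi(S)=\max(1-|S|/L,0)$.

*Case B.* Here $\mathcal C$ is any admissible cone and $\mathcal F$ is arbitrary. Put $K=n$, $L=n+1$ and $\varphi\equiv1$.

In both cases let

$$\mathcal K=\{z\in\mathcal C:z\le1\},\qquad\mathcal D=\{S:|S|<L\},\qquad\kappa=\frac{\delta}{LK},\qquad\Lambda=\ln\frac{2|\mathcal D|}{\delta}. \tag{3.1}$$

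Define an affine map on set functions by

$$U(y)=1-\varphi\cdot(1-y)+\kappa w_L. \tag{3.2}$$

In Case A the factor $\varphi$ erases the values of $y$ on large sets. This is what will make our multiplicative overhead only polylogarithmic in $n$.

Call a set function $\xi$ *small* if $\xi(\emptyset)=0$ and $|\xi(S)|\le\kappa/4$ for all $S\in\mathcal D$.

**THEOREM 3.1.** *If $z\in\mathcal K$ and $\xi$ is small, then the following hold.*

PROPERTY 1: $U(z+\xi)\in\mathcal C$.

PROPERTY 2: $z(S)\le U(z+\xi)(S)\le z(S)+3\delta$ *for all* $S\in\mathcal F$.

PROOF. Write $U(z+\xi)=f_1+f_2$, where $f_1=1-\varphi\cdot(1-z)$ and $f_2=\kappa w_L+\varphi\xi$. Lemma 3.1, with $y=\varphi\xi/\kappa$, gives $f_2\in\mathcal Z$.

In Case B, $f_1=z$. In Case A, $f_1(\emptyset)=0$ and

$$\rho_jf_1(S)=[1-z(S\cup\{j\})]\,[-\rho_j\varphi(S)]+\varphi(S)\,\rho_jz(S).$$

Each of the four factors is nonnegative and nonincreasing in $S$, so $f_1\in\mathcal Z$. This proves Property 1 in both cases.

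On a feasible set, $0\le f_2\le\kappa LK+\kappa/4\le2\delta$, and $f_1-z=(1-\varphi)(1-z)$ lies in $[0,\delta]$. This proves Property 2. ∎

## 4. Number of linear measurements needed for a given performance

We begin with a standard fact about adaptive measurements of a Gaussian vector; arguments of this kind appear in [2] and [10]. We write $\mathrm{TV}$ for total variation distance.

**LEMMA 4.1.** *Let an algorithm make a bounded number of adaptive linear measurements of $x=\gamma+\theta$, where $\gamma$ is a standard Gaussian vector in $\mathbb R^m$. Let $P_\theta$ be the distribution of its output, and $\Pi$ the orthogonal projection on the span of its measurement vectors. Then*

$$\mathrm{TV}(P_0,P_\theta)\le\tfrac12\sqrt{\mathbb E_0\|\Pi\theta\|^2},$$

*where $\mathbb E_0$ refers to the run on $x=\gamma$.*

PROOF. Replace each measurement vector by its normalized component orthogonal to the earlier ones, and omit it if that component is zero. The algorithm receives equivalent information, and the vectors $u_1,u_2,\dots$ are now orthonormal.

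Condition on the random numbers of the algorithm and on the first $t-1$ answers. By induction on $t$, the component of $\gamma$ orthogonal to $u_1,\dots,u_{t-1}$ is still standard Gaussian in that subspace. So the $t$th answer is normal with mean $\langle u_t,\theta\rangle$ and variance $1$.

By the chain rule, the relative entropy of the run on $\gamma$ with respect to the run on $\gamma+\theta$ is

$$\tfrac12\,\mathbb E_0\sum_t\langle u_t,\theta\rangle^2=\tfrac12\,\mathbb E_0\|\Pi\theta\|^2.$$

Pinsker's inequality completes the proof. ∎

The next lemma is the central step. Independent noise on each function value would not serve, since a measurement that averages many values removes it. We use Gaussian noise whose covariance is a large multiple of the covariance of the planted family itself. It is large in every direction in which the family varies. If the variance $v$ is small, it is nevertheless small on each individual set of $\mathcal D$.

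**LEMMA 4.2.** *In Case A or Case B, suppose that an algorithm using $Q$ linear measurements has performance $\alpha$. Then, with the notation (3.1), every planted family satisfies*

$$g\le4\delta+\frac{\sqrt{8Q\Lambda v}}{\kappa}.$$

PROOF. Fix $v'>v$ and put $\tau=\kappa/\sqrt{32\Lambda v'}$. For a real vector $x$ indexed by the support of $\nu$, define

$$\xi_x=\tau\sum_O\sqrt{\nu_O}\,x_O\,(z_O-\bar z),\qquad Y(x)=U(\bar z+\xi_x).$$

The map $Y$ is affine. A linear measurement of $Y(x)$ is therefore a known constant plus a linear measurement of $x$.

Let $\theta_O$ be the $O$th unit vector divided by $\tau\sqrt{\nu_O}$. Then $\xi_{\theta_O}=z_O-\bar z$, and so

$$Y(\gamma+\theta_O)=U(z_O+\xi_\gamma). \tag{4.1}$$

Take $\gamma$ standard Gaussian. Let $S_O$ be the output of the algorithm on $Y(\gamma+\theta_O)$, and $S_*$ its output on $Y(\gamma)$.

For $S\in\mathcal D$, the variable $\xi_\gamma(S)$ is normal with mean $0$ and variance at most $\tau^2v'$. Hence

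$$\Pr\big(|\xi_\gamma(S)|>\kappa/4\big)\le2\exp\left(-\frac{\kappa^2}{32\tau^2v'}\right)=\frac{\delta}{|\mathcal D|}.$$

Also $\xi_\gamma(\emptyset)=0$. Thus $\xi_\gamma$ is small with probability at least $1-\delta$.

Fix a $\gamma$ for which $\xi_\gamma$ is small. By Theorem 3.1 the input (4.1) belongs to $\mathcal C$, has optimum at least $z_O(O)$, and exceeds $z_O$ by at most $3\delta$ on feasible sets. The conditional expectation of $z_O(S_O)$ is therefore at least $\alpha z_O(O)-3\delta$. Since $0\le z_O\le1$, removing the condition gives

$$\mathbb E\,z_O(S_O)\ge\alpha z_O(O)-4\delta. \tag{4.2}$$

Next, every orthogonal projection $\Pi$ of rank at most $Q$ satisfies

$$\sum_O\nu_O\|\Pi\theta_O\|^2=\frac{\operatorname{trace}\Pi}{\tau^2}\le\frac Q{\tau^2}.$$

The run on $Y(\gamma)$ does not depend on $O$. Lemma 4.1 and the concavity of the square root therefore give

$$\sum_O\nu_O\big[\mathbb E\,z_O(S_O)-\mathbb E\,z_O(S_*)\big]\le\frac{\sqrt Q}{2\tau}=\frac{\sqrt{8Q\Lambda v'}}{\kappa}. \tag{4.3}$$

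Finally,

$$\sum_O\nu_O\,\mathbb E\,z_O(S_*)=\mathbb E\,\bar z(S_*)\le\max_{S\in\mathcal F}\bar z(S). \tag{4.4}$$

Average (4.2) over $O$, combine it with (4.3) and (4.4), and let $v'$ decrease to $v$. ∎

Lemma 4.2 supplies the hypothesis of Theorem 2.1, and the main result follows. Let $\mu(z)=\max_jz(\{j\})$.

**THEOREM 4.1.** *Let $\mathcal C$ be admissible and $0<\varepsilon\le1$. Suppose that an algorithm using $Q\ge1$ linear measurements has performance $\alpha$ for (1.1). Then there is a randomized algorithm that requests at most $n+T$ function values, and nothing else, and whose output $S$ satisfies*

$$\mathbb E\,z(S)\ge\alpha Z(z)-\varepsilon\mu(z)\qquad\text{for all }z\in\mathcal C .$$

*Here, with absolute constants,*

(a) *$T=O(Q\,K^{13}\varepsilon^{-7}\log^2n)$ if $\mathcal C=\mathcal Z$ and all feasible sets have at most $K$ elements;*

(b) *$T=O(Q\,n^{10}\varepsilon^{-5})$ in general.*

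*In particular, the new algorithm has performance at least $\alpha-\varepsilon$ if all singletons are feasible, or if $\mathcal C=\mathcal Z$ and the feasible sets cover $N$.*

PROOF. Use Case A for (a) and Case B for (b), with $\delta=\varepsilon/(5K)$. Request the $n$ singleton values to find $\mu=\mu(z)$. If $\mu=0$, then $z\equiv0$ and any feasible set will do. Otherwise put

$$z'=\min\{z/(K\mu),\,1\}.$$

By subadditivity, $z'=z/(K\mu)$ on all sets of size at most $K$. In Case B these are all the sets, so $z'\in\mathcal K$. In Case A we also have $z'\in\mathcal K$, because truncating a nondecreasing submodular function preserves both properties. Each value of $z'$ costs one value of $z$.

By Lemma 4.2, Theorem 2.1 applies with $a=4\delta$ and $b=\sqrt{8Q\Lambda}/\kappa$. Take

$$T=\left\lceil\frac{4Q\Lambda\ln|\mathcal F|}{\kappa^2\delta^2}\right\rceil=\left\lceil\frac{4QL^2K^2\Lambda\ln|\mathcal F|}{\delta^4}\right\rceil .$$

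We obtain $\mathbb E\,z'(S)\ge\alpha Z(z')-5\delta$. Multiplying by $K\mu$ gives the stated guarantee.

In Case A, $L=O(K^2/\varepsilon)$, $|\mathcal D|\le(n+1)^L$ and $|\mathcal F|\le(n+1)^K$. Hence $\Lambda=O(K^2\varepsilon^{-1}\log n)$, and (a) follows. In Case B, $L=n+1$, $\Lambda=O(n/\varepsilon)$ and $\ln|\mathcal F|\le n$, which gives (b). Under either condition in the last sentence of the theorem, $\mu(z)\le Z(z)$. ∎

Thus, whenever $\mu\le Z$, any superpolynomial lower bound on the number of function values that randomized algorithms need to exceed a threshold by a fixed margin is also a lower bound for linear measurements. Since $T$ is linear in $Q$, exponential rates are preserved as well. For example, exceeding $1/2$ by a constant for unconstrained nonnegative submodular maximization takes exponentially many function values [7]. By Theorem 4.1(b), it takes exponentially many linear measurements.

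For $\mathcal P_K$ we obtain a slightly sharper bound by applying Lemma 4.2 directly.

**THEOREM 4.2.** *Fix $K\ge2$, $0\le q\le K-2$ and $\varepsilon>0$. Every algorithm with performance $\alpha_K^q+\varepsilon$ for $\mathcal P_K$ uses $\Omega(n^{q+2}/\log n)$ linear measurements. Consequently $\alpha_K^q$, the performance of $G(q)$, is the best that can be guaranteed for all $n$ with $O(n^{q+1})$ linear measurements.*

PROOF. We use the functions of [13, §3, Properties 1–5] with $r=q+1$, divided by their maximum. For large $n$ they provide a nondecreasing function $h$ with $h(K)=\alpha_K^q$ and, for each $K$-set $O$, a function $z_O\in\mathcal Z$ such that

$$z_O\le1,\qquad z_O(O)=1,\qquad z_O(S)=h(|S|)\quad\text{whenever }|S\cap O|\le q+1.$$

Use Case A with $\delta=\varepsilon/8$, and let $\nu$ be uniform on the $K$-sets. For $S\in\mathcal D$, the probability that $|S\cap O|\ge q+2$ is at most $\pi=(LK/n)^{q+2}$. Hence $v\le\pi$. All feasible sets lie in $\mathcal D$, so $\bar z\le\alpha_K^q+\pi$ on $\mathcal F$ and $g\ge\varepsilon-\pi$.

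Lemma 4.2 now gives $\sqrt{8Q\Lambda\pi}\ge\kappa(\varepsilon/2-\pi)$. The numbers $L$ and $\kappa$ do not depend on $n$, and $\Lambda=O(\log n)$. The bound on $Q$ follows. ∎

For fixed $q$, $\alpha_K^q$ tends to $1-1/e$ as $K$ grows. So when $K$ is part of the input, no number of linear measurements polynomial in $n$ guarantees a constant greater than $1-1/e$.

## 5. Coefficients of boolean polynomials

Suppose now that an algorithm may request only the coefficients (1.2). The value of a set of size at most $K$ is a sum of at most $2^K$ coefficients. For fixed $K$, therefore, $G(q)$ can be run with $O(n^{q+1})$ coefficients, and by Theorem 4.2 its performance cannot be improved with that many. This confirms the guess of [13] for fixed $K$.

When $K$ grows with $n$, coefficients are much weaker than function values. To show this we need to know that few coefficients cannot nearly cancel one another. Let $u_T$ be the unit vector, indexed by the subsets of $N$, for which

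$$\langle u_T,x\rangle=2^{-|T|/2}c_T(x)\qquad\text{for all set functions }x.$$

**LEMMA 5.1.** *If $f=\sum_Tb_Tu_T$ is a sum over $m\ge1$ distinct sets $T$, then $|b_T|\le(2m)^{\log_2m}\|f\|$ for each of them.*

The proof is in the Appendix.

**THEOREM 5.1.** *Let $n\ge3$, $1\le K\le n$ and $Q\ge n^2$. The best performance for $\mathcal P_K$ of a randomized algorithm that requests at most $Q$ coefficients (1.2), and nothing else, is*

$$\Omega\left(\frac Kn+\min\Big\{1,\frac{\log Q}K\Big\}\right)\qquad\text{and}\qquad O\left(\frac Kn+\frac{\log^2Q}K\right).$$

*In particular, if $Q$ is polynomial in $n$, the best performance that can be guaranteed for all $K$ is $\Omega(\sqrt{\log n/n})$ and $O(\log n/\sqrt n)$.*

PROOF. A uniformly random $K$-set has expected value at least $(K/n)z(N)$. Alternatively, run $s=\min\{K,\lfloor\log_2(Q/n)\rfloor\}$ steps of the greedy algorithm. This needs at most $n2^s\le Q$ coefficients and yields at least $[1-(1-1/K)^s]Z(z)\ge(1-1/e)(s/K)Z(z)$; see [14]. The better of the two guarantees gives the first bound.

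For the second bound, put

$$\ell=\left\lceil2\log_2\big(16n^6Q(2Q)^{\log_2Q}\big)\right\rceil=O(\log^2Q).$$

For each $K$-set $O$ let

$$y_O(S)=|S\cap O|+\min(|S-O|,\ell),\qquad z_O(S)=\mathbb E\,y_O(S\cap R),$$

where $R$ is a uniformly random subset of $N$. Both functions belong to $\mathcal Z$, and

$$z_O(O)=K/2,\qquad z_O(S)\le|S\cap O|/2+\ell. \tag{5.1}$$

The same averaging turns $y_*(S)=|S|$ into $z_*(S)=|S|/2$. By (1.2), it multiplies $c_T$ by $2^{-|T|}$. The function $y_O-y_*$ vanishes on sets of size at most $\ell$ and is bounded by $n$ in absolute value. Therefore

$$c_T(z_O-z_*)=0\quad\text{if }|T|\le\ell,\qquad|c_T(z_O-z_*)|\le n\quad\text{for all }T. \tag{5.2}$$

Put $\sigma=1/(16n^3)$. For a set function $x$ define

$$Y(x)(S)=z_*(S)+\frac{w_{n+1}(S)}{n(n+1)}+\sigma\,[x(S)-x(\emptyset)].$$

The coefficient $c_\emptyset(Y(x))$ is always zero. For $T\ne\emptyset$, requesting $c_T(Y(x))$ is equivalent to measuring $\langle u_T,x\rangle$.

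Let $\gamma$ be standard Gaussian and $\theta_O=(z_O-z_*)/\sigma$. With probability at least $1-2^{n+1}e^{-n^2/2}\ge1/2$, all entries of $\gamma$ lie in $[-n,n]$. In that event Lemma 3.1 shows that $Y(\gamma+\theta_O)-z_O$ belongs to $\mathcal Z$, and this difference is at most $2$.

Let $S_O$ be the output on $Y(\gamma+\theta_O)$ of an algorithm with performance $\alpha$. By (5.1),

$$\frac{\alpha K}4\le\frac12\,\mathbb E|S_O\cap O|+\ell+2. \tag{5.3}$$

By (5.2), $|\langle u_T,\theta_O\rangle|\le16n^42^{-\ell/2}$ for every $T$. Let $\Pi$ project on the span of at most $Q$ of the vectors $u_T$. Applying Lemma 5.1 to the unit vectors in this span gives

$$\|\Pi\theta_O\|\le Q(2Q)^{\log_2Q}\cdot16n^42^{-\ell/2}\le n^{-2}.$$

By Lemma 4.1, the distribution of $S_O$ is within $n^{-2}$ in total variation of that of the output on $Y(\gamma)$, which does not depend on $O$. The average of $\mathbb E|S_O\cap O|$ over all $K$-sets $O$ is therefore at most $K^2/n+1$. Now (5.3) yields

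$$\alpha\le\frac{2K}n+\frac{4\ell+10}K.$$

For the last statement, minimize the first bound over $K$, and take $K$ of order $\sqrt n\log n$ in the second. ∎

## 6. Discussion

Theorem 4.1 does not come from imitating each measurement by sampling. No such imitation exists, because for some questions about a function in $\mathcal Z$, linear measurements are exponentially stronger than values.

To see this, let $m=n-2$. By Lemma 3.1, two arbitrary vectors $a,b\in\{-1,1\}^{2^m}$ can be stored in a member of $\mathcal Z$, with one entry per function value. Let $H$ be the orthogonal Walsh–Hadamard matrix and $\Phi=2^{-m}\langle a,Hb\rangle$. For a random sign vector $r$, the product $2^{-m}\langle r,a\rangle\langle r,Hb\rangle$ has mean $\Phi$ and variance at most $2$. A constant number of linear measurements therefore distinguishes $|\Phi|\le1/100$ from $\Phi\ge3/5$. Aaronson and Ambainis [1] proved that a randomized algorithm must read $\Omega(2^{m/2}/m)$ entries to do so. Maximization behaves differently because averaging functions that share a good set leaves that set good, and this is what the proof of Theorem 2.1 uses.

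Linearity cannot simply be dropped. An oracle that maximizes $z$ minus a given additive function permits performance $8/9$ for $\mathcal P_K$ with polynomially many requests [3].

The algorithm of Theorem 4.1 is randomized, and its existence comes from a separation argument. We give no bound on its running time, and we have not tried to minimize the powers of $K$, $n$ and $\varepsilon$. We do not know whether it can be made deterministic.

Finally, the theorem requires $\mathcal C\supseteq\mathcal Z$, so it does not cover the uncapacitated location problem singled out in [13]. A location function has the form $z(S)=\sum_{T:\,T\cap S\ne\emptyset}\lambda_T$, with weights $\lambda_T\ge0$ that depend linearly on $z$. With $n+1$ linear measurements one can draw $T$ with probability proportional to $\lambda_T$, one element at a time. Then $O(n^3/\varepsilon^2)$ draws estimate every value within $\varepsilon z(N)/n\le\varepsilon Z(z)$ with high probability. So for this class, polynomially many linear measurements give performance arbitrarily close to $1$. Whether polynomially many function values can exceed $1-1/e$ by a constant on this class is a question that we leave open.

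## Appendix

PROOF OF LEMMA 5.1. By (1.2), $u_T$ is a tensor product of $n$ unit vectors in $\mathbb R^2$. The $j$th factor is $(1,0)$ if $j\notin T$ and $(-1,1)/\sqrt2$ if $j\in T$. A unit vector orthogonal to one of these two has inner product $\pm1/\sqrt2$ with the other.

Put $B(m)=(2m)^{\log_2m}$, which is nondecreasing for $m\ge1$. We use induction on $m$, for all ground sets simultaneously. The case $m=1$ is immediate.

Let $m\ge2$. Each $j\in N$ divides the $m$ sets into those that contain $j$ and those that do not. Call the smaller part the *minority* at $j$, breaking ties arbitrarily.

Suppose that the minority at $j$ is nonempty. Contract the $j$th tensor factor of $f$ with a unit vector orthogonal to the factor used by the other part. The result has norm at most $\|f\|$ and equals

$$\pm\frac1{\sqrt2}\sum_{T\text{ in the minority at }j}b_T\,u_{T-\{j\}}$$

on the ground set $N-\{j\}$. The sets $T-\{j\}$ in this sum are distinct, and there are at most $m/2$ of them. By induction,

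$$|b_T|\le\sqrt2\,B(m/2)\,\|f\|$$

for every $T$ that lies in some minority.

At most one set $T^*$ lies in no minority, since that condition determines whether each $j$ belongs to it. If $T^*$ exists, the triangle inequality gives

$$|b_{T^*}|\le\|f\|+\sum_{T\ne T^*}|b_T|\le2m\,B(m/2)\,\|f\|.$$

Since $2m\,B(m/2)=2m\cdot m^{\log_2m-1}\le B(m)$, the induction is complete. ∎
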